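# THE BEST COMPLEXITY EXPONENT OF CLASSICAL QUADRATIC-PENALTY TRUST-REGION ALGORITHMS ON REGULAR PROBLEMS IS 5/3

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how much a growing quadratic penalty slows down a Newton trust-region method. The problems are nonconvex, with equalities, inequalities and bounds. We assume a bounded objective, bounded first and second derivatives, and Lipschitz Hessians. For $\varepsilon\log(2/\varepsilon)\le\kappa\le1$, we give a penalty algorithm that finds, in $O(\kappa^{-1/3}\varepsilon^{-5/3})$ evaluations, either an unscaled $\varepsilon$-KKT point or an infeasible point where the constraint violation has slope at most $\kappa$. No constraint qualification is needed, and the constant does not depend on the dimensions. On regular problems, whose violation satisfies a Polyak–Łojasiewicz inequality, this lowers the known exponent for quadratic penalty methods from $2$ to $5/3$. We prove a matching lower bound for all classical algorithms. These never lower the penalty parameter, and they accept only steps of length at most one that have a Cauchy-type decrease and a nonnegative predicted reduction in a Newton-type or convex model. The exponent $5/3$ persists for equality constraints with a uniformly full-rank Jacobian and a feasible start. On such problems, least-squares multipliers and one second-order correction per iteration give $O(\varepsilon^{-3/2})$.

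**Key words:** *quadratic penalty, active set, trust region, evaluation complexity, lower bound, second-order correction*

**Mathematics Subject Classification:** *90C30, 90C60, 65K05*

## 1 Introduction

We study the number of evaluations needed to find an approximate stationary point of the problem

$$\begin{array}{rl}\text{minimize}& f(x)\\ \text{subject to}& h(x)=0,\quad g(x)\le 0,\quad \alpha\le x\le\beta .\end{array}\tag{1.1}$$

Here $f:\Re^n\to\Re$, $h:\Re^n\to\Re^p$ and $g:\Re^n\to\Re^m$ are smooth and possibly nonconvex, and the bounds may be infinite.

El-Sobky [7] treats (1.1) by a trust-region algorithm in which the inequalities selected by the 0–1 active-set matrix of [5] enter a quadratic penalty. A trial step must achieve a fraction of the Cauchy decrease, and it is tested by comparing actual and predicted reductions. The penalty parameter $\rho$ is doubled by a rule adapted from Yuan [14]. The analysis in [7] is asymptotic, and much of it concerns the case $\rho\to\infty$. This is the usual case, because a constraint with a nonzero multiplier is violated by an amount of order $1/\rho$. We ask what the growth of $\rho$ costs, and whether a better rule for the radius or the penalty can avoid that cost.

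Upper bounds for the quadratic penalty method were given by Grapiglia [10] and by Goyens and Grapiglia [9]. For equality constraints satisfying a Polyak–Łojasiewicz condition, the bound of [9] with a second-order inner solver is of order $\varepsilon^{-2}$, apart from logarithms. El Bourkhissi and Necoara [6] obtain $O(\varepsilon^{-5/2})$ with a Gauss–Newton model.

Among other approaches, the logarithmic barrier method of Hinder and Ye [11] has exponent $7/4$ for Fritz John points. Two-phase methods have exponent $3/2$ when the tolerance is scaled by the multipliers [3], and the unscaled second-order bounds of [1] have exponent $2$ or more. Without constraints, the optimal exponent for second-order methods is $3/2$ [2]. We know of no earlier lower bound above $3/2$ that covers all radius and penalty rules.

We prove three results, under the smoothness and boundedness assumptions of Section 4.

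1. For $\varepsilon\log(2/\varepsilon)\le\kappa\le1$, a penalty trust-region algorithm finds an $\varepsilon$-KKT point, or an infeasible point that is $\kappa$-stationary for the violation, in $O(\kappa^{-1/3}\varepsilon^{-5/3})$ evaluations (Theorem 4.6). On regular problems it finds an $\varepsilon$-KKT point in $O(\varepsilon^{-5/3})$ evaluations.
2. No algorithm that is classical in the sense of Definition 5.1 improves either exponent (Theorem 5.4). The exponent $5/3$ is needed even with three equality constraints, a well-conditioned Jacobian and a feasible start (Theorem 5.6).
3. For equality constraints with a uniformly full-rank Jacobian, least-squares multipliers and a second-order correction give $O(\varepsilon^{-3/2})$ (Theorem 6.1).

Second-order corrections [8] were introduced as a remedy for a local phenomenon, the Maratos effect [12]. The last two results show that they also change the global complexity.

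The source of the exponent is as follows. A direct estimate bounds the error of the Newton model by a multiple of $\rho\|s\|^3$. We choose the step so that the predicted reduction absorbs the large cubic term, which leaves $\rho\|s\|^4$. Balancing this against a gain of $\varepsilon\|s\|$, with $\rho\approx1/\varepsilon$, gives a decrease of order $\varepsilon^{5/3}$ per step. For the lower bounds, we force $\rho$ to become large and then make the iterates follow a long helix.

A subscript $k$ denotes evaluation at $x_k$, and it is dropped when a single iteration is discussed. Vector norms are Euclidean and matrix norms are spectral. One evaluation returns $f$, $h$, $g$ and their first two derivatives. We do not count the arithmetic spent on subproblems.

Section 2 introduces the model, and Section 3 states the algorithm. Sections 4 and 5 contain the upper and lower bounds. Section 6 treats the correction step, and Section 7 lists open questions.

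## 2 The Active-Set Penalty and Newton's Model

Let $F=\{x:\alpha\le x\le\beta\}$, let $c=(h,g)$, and let $J$ be the Jacobian of $c$. Put $\ell(x,\mu)=f(x)+\mu^Tc(x)$ and $C=\{0\}^p\times\Re^m_-$. For $a=(a_h,a_g)\in\Re^{p+m}$, write
$$[a]=(a_h,\max\{a_g,0\}).$$
This is the shortest vector of the convex set $a-C$. The map $a\mapsto[a]$ is nonexpansive and is the gradient of $\frac12\|[a]\|^2$.

Let $V(x)$ be the diagonal 0–1 matrix that selects the indices with $g_i(x)\ge0$. Define
$$r(x)=[c(x)]=(h(x),V(x)g(x)),\qquad v(x)=\|r(x)\|,\qquad \Phi(x;\rho)=f(x)+\frac\rho2v(x)^2 .$$
Given a symmetric matrix $H_k$, we model $\Phi(x_k+s;\rho_k)$ by
$$q_k(s)=f_k+\nabla f_k^Ts+\frac12s^TH_ks+\frac{\rho_k}2\|[c_k+J_ks]\|^2. \tag{2.1}$$
Newton's choice is $H_k=\nabla_x^2\ell(x_k,\lambda_k)$, where $\lambda_k=\rho_kr_k$. Without inequalities, (2.1) is then the second-order Taylor polynomial of $\Phi$. With inequalities, the active set changes with $s$, as in the multimodel approach of [5].

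The actual and predicted reductions of a step $s_k$ are
$$Ared_k=\Phi(x_k;\rho_k)-\Phi(x_k+s_k;\rho_k),\qquad Pred_k=q_k(0)-q_k(s_k).$$

For $x\in F$, let $\chi(x,a)$ be the distance from $-a$ to the normal cone of $F$ at $x$. It is positively homogeneous and 1-Lipschitz in $a$. Without bounds, it equals $\|a\|$.

**Definition 2.1.** A point $x\in F$ is an *$\varepsilon$-KKT point* if there are $\mu\in\Re^p\times\Re^m_+$ and $z\in C$ such that
$$\chi(x,\nabla_x\ell(x,\mu))\le\varepsilon,\qquad \|c(x)-z\|\le\varepsilon,\qquad \mu^Tz=0 .$$

In particular $v(x)\le\varepsilon$, and the multiplier of $g_i$ vanishes when $g_i(x)<-\varepsilon$.

**Definition 2.2.** A point $x\in F$ is an *$(\varepsilon,\kappa)$-infeasible stationary point* if
$$v(x)>\varepsilon/4,\qquad \chi(x,J(x)^Tr(x))\le\kappa\, v(x).$$

These points play the role of the infeasible Fritz John points of [7].

## 3 Outline of the Algorithm

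### 3.1 Computing $s_k$

Set $\omega_k=\max\{\varepsilon,\,4v_k^2/\varepsilon\}$. We compute the step from the shifted model
$$\hat q_k(s)=\nabla f_k^Ts+\frac12s^TH_ks+\rho_k\|[c_k-\tfrac12r_k+J_ks]\|^2, \tag{3.1}$$
in which the violation is halved and the penalty is doubled. Since $[c_k-\frac12r_k]=\frac12r_k$, we still have $\nabla\hat q_k(0)=\nabla\Phi(x_k;\rho_k)$. The shift resembles Vardi's relaxation [13]. Its purpose here is to give Lemma 4.2 without a rank assumption.

We regularize the trust-region subproblem, in the spirit of [4]:
$$\text{minimize}\quad \hat q_k(s)+\frac{\omega_k}{4\delta_k}\|s\|^2\qquad\text{subject to}\quad \|s\|\le\delta_k,\quad x_k+s\in F. \tag{3.2}$$
It is enough to find a feasible point $s_k$ of (3.2) such that
$$\hat q_k(0)-\hat q_k(s_k)\ge\frac{\omega_k}{4\delta_k}\|s_k\|^2, \tag{3.3}$$
$$\|s_k\|=\delta_k\quad\text{or}\quad \chi(x_k+s_k,\nabla\hat q_k(s_k))\le\tfrac34\omega_k. \tag{3.4}$$
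Every stationary point of (3.2) that is no worse than $s=0$ satisfies both conditions. With equality constraints only, (3.2) is an ordinary trust-region subproblem.

The trial point and its multiplier are
$$x_k^+=x_k+s_k,\qquad \mu_k^+=2\rho_k[c_k-\tfrac12r_k+J_ks_k].$$
Thus $\nabla\hat q_k(s_k)=\nabla f_k+H_ks_k+J_k^T\mu_k^+$.

### 3.2 Testing the step and updating $\delta_k$ and $\rho_k$

We call iteration $k$ *critical* if $Pred_k<\omega_k\delta_k/4$. A noncritical step undergoes the usual ratio test. Following the idea of [14], we increase the penalty when the predicted reduction is small in comparison with the violation.

### 3.3 The complete algorithm

**Algorithm 3.1.**

**Step 0.** Given $x_0\in F$ and $0<\varepsilon\le\kappa\le1$, set $\rho_0=1/\varepsilon$, $\delta_0=1$ and $k=0$.

**Step 1.** With $H_k=\nabla_x^2\ell(x_k,\lambda_k)$, compute $s_k$, $x_k^+$ and $\mu_k^+$.

**Step 2.** Stop if $x_k^+$ is an $\varepsilon$-KKT point with multiplier $\mu_k^+$, or if it is an $(\varepsilon,\kappa)$-infeasible stationary point.

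**Step 3.** Perform one of the following updates, leaving the other quantities unchanged.

a) If the iteration is not critical and $Ared_k\ge\frac12Pred_k$, set $x_{k+1}=x_k^+$ and $\delta_{k+1}=\min\{2\delta_k,1\}$.

b) If the iteration is critical, $v_k>\varepsilon/2$ and $\rho_k\delta_k^2\le1$, set $\rho_{k+1}=2\rho_k$.

c) Otherwise, set $\delta_{k+1}=\delta_k/2$.

**Step 4.** Increase $k$ by one and return to Step 1.

Each iteration uses one new evaluation.

## 4 Global Complexity Analysis

Let $\Omega\subseteq F$ be a convex set containing the iterates and trial points. We assume that the following conditions hold for some $L\ge1$.

**Problem Assumptions:**

**PA$_1$.** The functions $f$ and $c$ are twice continuously differentiable. On $\Omega$, each of $|f|$, $\|\nabla f\|$ and $\|J\|$ is at most $L$. Also $v(x_0)\le L$.

**PA$_2$.** On $\Omega$, the Hessians of $f$ and of $a^Tc$, for every unit vector $a$, have norm at most $L$ and are $L$-Lipschitz.

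The letter $K$ denotes positive constants that depend only on $L$ and may change from line to line.

We call the problem *$\sigma$-regular*, where $0<\sigma\le1$, if
$$\chi(x,J(x)^Tr(x))\ge\sigma v(x)\qquad\text{for all }x\in\Omega .$$
This is a Polyak–Łojasiewicz inequality for $v^2/2$. It is assumed only where stated.

### 4.1 Basic lemmas

Put $f_{\rm low}=\inf_\Omega f$ and
$$\Psi_k=\frac{f_k-f_{\rm low}}{\rho_k}+\frac12v_k^2 . \tag{4.1}$$

**Lemma 4.1.** *Assume PA$_1$. Then $v_k\le3L$ and $1+\|\lambda_k\|\le2\rho_k\omega_k$ for all $k$.*

*Proof.* An accepted step lowers $\Psi_k$ by $Ared_k/\rho_k$, and an increase of $\rho_k$ cannot raise it. Hence $v_k^2\le2\Psi_0\le4L+L^2$. The second inequality follows from $\rho_k\varepsilon\ge1$ and $\omega_k\ge\max\{\varepsilon,2v_k\}$. □

At a given iteration, define
$$b=[c+Js],\qquad d=[c-\tfrac12r+Js]-\tfrac12r,\qquad z=c+Js-r-d,\qquad e=c(x^+)-c-Js .$$
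With $a=c-\frac12r+Js$, we have $z=a-[a]$ and $\mu^+=2\rho[a]$. Consequently,
$$z\in C,\qquad z^T\mu^+=0,\qquad \mu^+=\lambda+2\rho d,\qquad c(x^+)-z=r+d+e. \tag{4.2}$$
PA$_2$ gives $\|e\|\le L\delta^2/2$.

The next lemma shows that the predicted reduction controls the change in the linearized violation, even when $H$ is indefinite.

**Lemma 4.2.** *For any symmetric $H$, a step satisfying (3.3) has*
$$Pred\ge\frac{\omega}{4\delta}\|s\|^2+\max\Big\{\frac\rho2\|d\|^2,\ \frac\rho4\|b-r\|^2\Big\}. \tag{4.3}$$
*If (3.4) also holds and the iteration is critical, then*
$$\chi(x^+,\nabla f+Hs+J^T\mu^+)\le\tfrac34\omega,\qquad \rho\|d\|^2\le\tfrac12\omega\delta,\qquad \rho\|b-r\|^2\le\omega\delta. \tag{4.4}$$

*Proof.* Subtracting the reductions of the two models gives
$$Pred-\big(\hat q(0)-\hat q(s)\big)=\frac\rho2\big(\|r+d\|^2-\|b\|^2+\|d\|^2\big).$$
The convex set $c+Js-C$ contains $r+d$, and its shortest vector is $b$. Therefore $\|r+d\|^2-\|b\|^2\ge\|r+d-b\|^2$. Moreover, $\|r+d-b\|^2+\|d\|^2\ge\frac12\|b-r\|^2$. Together with (3.3), this proves (4.3).

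At a critical iteration, (4.3) forces $\|s\|<\delta$. Now (3.4) and (4.3) give (4.4). □

**Lemma 4.3.** *Assume PA$_1$–PA$_2$. At every iteration,*
$$Pred-Ared\le\tfrac14Pred+\tfrac13L\rho\omega\delta^3+\tfrac98L^2\rho\delta^4, \tag{4.5}$$
$$\|\nabla_x\ell(x^+,\mu^+)-\nabla\hat q(s)\|\le L\rho\omega\delta^2+2L\delta\rho\|d\|. \tag{4.6}$$

*Proof.* Taylor's theorem for $\ell(\cdot,\lambda)$ and Lemma 4.1 give
$$f(x^+)+\rho r^Te\le f+\nabla f^Ts+\tfrac12s^THs+\tfrac13L\rho\omega\delta^3 .$$
Since $b+e\in c(x^+)-C$, we have $v(x^+)\le\|b+e\|$. Hence
$$Pred-Ared=\Phi(x^+;\rho)-q(s)\le\tfrac13L\rho\omega\delta^3+\rho(b-r)^Te+\tfrac\rho2\|e\|^2 .$$
By (4.3),
$$\rho(b-r)^Te\le\tfrac{\rho}{16}\|b-r\|^2+4\rho\|e\|^2\le\tfrac14Pred+4\rho\|e\|^2 .$$
The bound on $\|e\|$ now gives (4.5).

The vector on the left of (4.6) equals
$$\big(\nabla_x\ell(x^+,\lambda)-\nabla_x\ell(x,\lambda)-Hs\big)+2\rho\,(J(x^+)-J)^Td .$$
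These two terms have norms at most $\frac12L(1+\|\lambda\|)\delta^2$ and $2L\delta\rho\|d\|$. Lemma 4.1 completes the proof. □

### 4.2 Bounds on $\delta_k$ and $\rho_k$

**Lemma 4.4.** *Assume PA$_1$–PA$_2$, and let*
$$\bar\delta(\rho)=\frac1{8L}\min\{\rho^{-1/2},(\varepsilon/\rho)^{1/3}\}.$$
*Then $\delta_k\ge\bar\delta(\rho_k)/2$ for all $k$.*

*Proof.* The function $\bar\delta$ is decreasing and $\delta_0=1$. It is therefore enough to show that Step 3c is not performed when $\delta\le\bar\delta(\rho)$. In that case,
$$\delta\le\tfrac18,\qquad L\rho\delta^2\le\tfrac1{64},\qquad L^2\rho\delta^3\le\tfrac{\omega}{512}. \tag{4.7}$$
There are three cases.

i) The iteration is not critical. The last two terms of (4.5) sum to at most $\omega\delta/16\le Pred/4$. Thus Step 3a applies.

ii) The iteration is critical and $v>\varepsilon/2$. Then Step 3b applies.

iii) The iteration is critical and $v\le\varepsilon/2$. Then $\omega=\varepsilon$. By (4.4), (4.6) and (4.7),
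$$\chi(x^+,\nabla_x\ell(x^+,\mu^+))\le\tfrac34\omega+\tfrac1{64}\omega+\sqrt{2L^2\rho\delta^3\omega}\le\varepsilon .$$
Since $\rho\ge1/\varepsilon$, we also have $\|d\|\le\varepsilon/4$ and $\|e\|\le\varepsilon/128$. By (4.2), $\|c(x^+)-z\|\le\varepsilon$. The algorithm therefore stops at Step 2. □

**Lemma 4.5.** *Assume PA$_1$–PA$_2$. Then $\rho_k\le\bar\rho:=K/(\kappa\varepsilon)$ for all $k$.*

*Proof.* Suppose that Step 3b is performed with $\rho\ge A^2/(\kappa\varepsilon)$. We shall fix $A\ge1$ below, and the constants $K$ in the estimates do not depend on it. Put $\zeta=\kappa/A$.

We have $v>\varepsilon/2$, $\omega=4v^2/\varepsilon$, $\rho\delta^2\le1$ and $\varepsilon\le\kappa$. Hence
$$\delta\le\zeta,\qquad 1/\rho\le2\zeta v,\qquad \omega/\rho\le4\zeta v^2 .$$
By (4.4), both $\|d\|$ and $\|b-r\|$ are at most $2\zeta v$. Also $\|e\|\le L/(2\rho)\le L\zeta v$.

Write $r^+=r(x^+)$. Since $\|r^+-b\|\le\|e\|$ and $\mu^+/\rho=r+2d$, we obtain
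$$\|r^+-r\|+\|r^+-\mu^+/\rho\|\le K\zeta v. \tag{4.8}$$
Next, (4.4), the bound $\|H\|\le K(1+\rho v)$ and $v\le3L$ give
$$\chi(x^+,J^T\mu^+/\rho)\le\frac{\omega+\|\nabla f\|+\|H\|\delta}{\rho}\le K\zeta v .$$
Combining this with (4.8) and $\|J(x^+)-J\|\le L\zeta$, we find
$$\chi(x^+,J(x^+)^Tr^+)\le K\zeta v .$$

For a sufficiently large $A$, depending only on $L$, it follows that $v(x^+)\ge v/2>\varepsilon/4$ and $\chi(x^+,J(x^+)^Tr^+)\le\kappa v(x^+)$. Then Step 2 would have stopped the algorithm. Hence $\rho_k\le2A^2/(\kappa\varepsilon)$ throughout. □

### 4.3 The main upper bound

**Theorem 4.6.** *Assume PA$_1$–PA$_2$, and let $0<\varepsilon\le\kappa\le1$. Algorithm 3.1 stops at an $\varepsilon$-KKT point or an $(\varepsilon,\kappa)$-infeasible stationary point after at most*
$$K\,\kappa^{-1/3}\varepsilon^{-5/3}\Big(1+\frac\varepsilon\kappa\log\frac2\varepsilon\Big) \tag{4.9}$$
*iterations.*

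*Proof.* By Lemmas 4.4 and 4.5, and because $\varepsilon\le\kappa$, every radius is at least
$$\delta_*:=\bar\delta(\bar\rho)/2\ge\kappa^{1/3}\varepsilon^{2/3}/K .$$
Put $P_k=\Phi(x_k;\rho_k)-f_{\rm low}+1$. Then $1\le P_k\le3L+\rho_kv_k^2/2$. An accepted step lowers $P_k$ by at least $\omega_k\delta_k/8$, and Step 3b at most doubles it. We divide the accepted steps into two groups.

i) Suppose that $\rho_kv_k^2\ge6L$. Then $P_k\le\rho_kv_k^2\le\bar\rho\varepsilon\omega_k/4$. The step therefore lowers $\log P_k$ by at least $\delta_*/(2\bar\rho\varepsilon)$. The total decrease of $\log P_k$ is at most $\log(P_0\bar\rho/\rho_0)\le K\log(2/\varepsilon)$. Thus there are at most $K\log(2/\varepsilon)/(\kappa\delta_*)$ such steps.

ii) Suppose that $\rho_kv_k^2<6L$. Then $P_k<6L$, and the step lowers $P_k$ by at least $\varepsilon\bar\delta(\rho_k)/16$. For each value of $\rho$, there are at most $96L/(\varepsilon\bar\delta(\rho))$ such steps. Since $\bar\delta(2\rho)\le2^{-1/3}\bar\delta(\rho)$, these bounds sum to at most $K/(\varepsilon\delta_*)$.

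Step 3b is performed at most $\log_2(\bar\rho/\rho_0)$ times. The number of executions of Step 3c exceeds the number of accepted steps by at most $\log_2(1/\delta_*)$. Adding the counts gives (4.9). □

**Corollary 4.7.** *Assume PA$_1$–PA$_2$, and let the problem be $\sigma$-regular. If $\kappa=\varepsilon<\sigma$, Algorithm 3.1 stops at an $\varepsilon$-KKT point, and (4.9) holds with $\sigma$ in place of $\kappa$. For fixed $L$ and $\sigma$, it uses $O(\varepsilon^{-5/3})$ evaluations.*

*Proof.* The parameter $\kappa$ occurs only in the infeasibility test, which cannot succeed when $\kappa<\sigma$. The run is therefore the same for every $\kappa\in[\varepsilon,\sigma)$. Let $\kappa$ tend to $\sigma$ in (4.9). □

**Remark 4.8.** Suppose that $H_k$ is any symmetric matrix with $\|H_k\|\le L(1+\|\lambda_k\|)$, such as zero or a bounded secant approximation. The Taylor remainders $\frac13L\rho\omega\delta^3$ and $L\rho\omega\delta^2$ in Lemma 4.3 become $2L\rho\omega\delta^2$ and $4L\rho\omega\delta$. Lemma 4.4 then holds with $\bar\delta(\rho)=1/(64L\rho)$, and the same counting gives $O(\varepsilon^{-2})$ on regular problems. This may be compared with the exponent $5/2$ of [6].

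## 5 Lower Bounds

In this section $k$ counts accepted steps only. We write $s_k=x_{k+1}-x_k$, and $\rho_k$ is the penalty parameter with which $s_k$ was accepted. Let $\gamma_k$ be the norm of the gradient of $\Phi(\cdot;\rho_k)$ at $x_k$ with respect to those variables that have no finite bound.

**Definition 5.1.** Let $0<\eta\le1$. A sequence $(x_k,\rho_k)$, with $x_k\in F$, is *$\eta$-classical* if the following conditions hold for every $k$.

**C$_1$.** $1\le\rho_k\le\rho_{k+1}$ and $\|s_k\|\le1$.

**C$_2$.** $Pred_k\ge0$ in the model (2.1), where either $H_k\succeq0$ or $H_k\succeq\nabla_x^2\ell(x_k,\mu_k)$. Here $\mu_k$ is $\lambda_k$, zero, or a minimizer of $\|\nabla f_k+J_k^T\mu\|$.

**C$_3$.** $Ared_k>0$ and $Ared_k\ge\eta\,\gamma_k\min\{\|s_k\|,\gamma_k/\rho_k\}$.

An algorithm is *classical* if its accepted iterates are $\eta$-classical with $\eta$ depending only on $L$ and on fixed algorithmic constants.

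When the model Hessian has norm $O(\rho_k)$, C$_3$ is the usual consequence of a fraction of the Cauchy decrease and a ratio test. The definition places no other restriction on the choice of the radii, the penalties or the steps.

**Lemma 5.2.** *Assume PA$_1$–PA$_2$. If (3.2) is solved globally, Algorithm 3.1 is classical with $\eta=1/(48L^2)$.*

*Proof.* Only C$_3$ needs checking. An accepted step has $Ared\ge Pred/2\ge\omega\delta/8$, which settles the case $\gamma\le\omega$.

Suppose that $\gamma>\omega$. The gradient of $\hat q$ has Lipschitz constant at most $\|H\|+2\rho L^2\le6L^2\rho$. Move a distance $a=\min\{\delta,\gamma/(6L^2\rho)\}$ along the steepest descent direction in the variables without bounds. This lowers the objective of (3.2) by at least
$$\gamma a-3L^2\rho a^2-\omega a/4\ge\gamma a/4 .$$
The proof of Lemma 4.2 shows that $Pred\ge\hat q(0)-\hat q(s)$. Hence $Pred\ge\gamma a/4$, and C$_3$ follows. □

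### 5.1 Steps along a helix

Both of our examples have variables $x=(t,w,y)\in\Re\times\Re^2\times\Re$, no inequalities $g$, and
$$h(x)=(w-\Gamma(t),\ \sigma y),\qquad \Gamma(t)=(\cos t,\sin t). \tag{5.1}$$
The objective is bounded and depends only on $(t,y)$. The variables $t$ and $w$ have no bounds, and we take $\Omega=F$.

Write
$$u=w-\Gamma(t),\qquad \tau_k=t_{k+1}-t_k,\qquad D_k=Ared_k/\rho_k .$$
As in Lemma 4.1, the quantity (4.1) satisfies
$$0\le\Psi_{k+1}\le\Psi_k-D_k. \tag{5.2}$$

Let $\mu_w$ be the multiplier of the first two constraints. The $(t,w)$ part of $\nabla_x\ell$ is $(\partial_tf-\mu_w^T\Gamma'(t),\ \mu_w)$. Every $\varepsilon$-KKT point therefore satisfies
$$|\sigma y|\le\varepsilon,\qquad |\partial_tf|\le\sqrt2\,\varepsilon. \tag{5.3}$$

**Lemma 5.3.** *Let $T_1\ge0$ and $T_2>T_1+2$. Suppose that $f$ is affine on each of the strips $T_1\le t\le T_2$ and $T_1\le-t\le T_2$. If an $\eta$-classical sequence has $|t_{k_0}|\le T_1$ and $|t_{k_1}|\ge T_2$, where $k_1>k_0$, then*
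$$k_1-k_0\ge\Big(\frac{\eta}{2000\,\Psi_{k_0}}\Big)^{1/3}(T_2-T_1-2)^{4/3}.$$

*Proof.* All sums are taken within $k_0\le k<k_1$. Put $a_k=\gamma_k/\rho_k$. Since $\nabla_w\Phi=\rho u$, we have $a_k\ge\|u_k\|$. Condition C$_3$ gives
$$D_k\ge\eta\,a_k\min\{\|s_k\|,a_k\}. \tag{5.4}$$

We first bound the increases $U_k=\max\{0,\|u_{k+1}\|^2-\|u_k\|^2\}$. Because $\|u_{k+1}-u_k\|\le\sqrt2\|s_k\|$,
$$\|u_k\|^2-\|u_{k+1}\|^2\le\min\{a_k^2,\ 2\sqrt2\,a_k\|s_k\|\}\le3D_k/\eta .$$
By (5.2), $\sum D_k\le\Psi_{k_0}$ and $\|u_{k_1}\|^2\le2\Psi_{k_0}$. The total increase is at most the total decrease plus the final value. Hence
$$\sum U_k\le5\Psi_{k_0}/\eta. \tag{5.5}$$

Now consider a step whose endpoints lie in the same strip. Each multiplier allowed by C$_2$ satisfies $\|\mu_w\|\le\gamma_k$. This is immediate for $\lambda_k$ and for zero. The least-squares multiplier has $\mu_w=\frac12(\partial_tf)\Gamma'$, and $|\partial_tf|=|\partial_t\Phi+\rho u^T\Gamma'|\le\sqrt2\gamma_k$. Since $\nabla^2f=0$ on the strip, it follows that
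$$s_k^TH_ks_k\ge-\rho_ka_k\tau_k^2 .$$

Let $\hat u$ be the value of $u$ predicted by the linearization. Both $f$ and the last constraint are affine on the strip, so
$$Ared_k-Pred_k=\tfrac12s_k^TH_ks_k+\tfrac{\rho_k}2\big(\|\hat u\|^2-\|u_{k+1}\|^2\big).$$
As $Pred_k\ge0$, this gives $\|\hat u\|^2\le2D_k+\|u_{k+1}\|^2+a_k\tau_k^2$.

On the other hand,
$$\hat u-u_{k+1}=\Gamma(t_k+\tau_k)-\Gamma(t_k)-\tau_k\Gamma'(t_k).$$
Its component along $\Gamma(t_k)$ has absolute value $1-\cos\tau_k\ge\tau_k^2/3$. Therefore
$$\tau_k^4/9\le2\|\hat u\|^2+2\|u_{k+1}\|^2\le4D_k+4U_k+4a_k^2+2a_k\tau_k^2 .$$
If $a_k<\tau_k^2/40$, this yields $\tau_k^4\le70(D_k+U_k)$. Otherwise, (5.4) yields $\tau_k^4\le1600D_k/\eta$. In both cases,
$$\tau_k^4\le1600D_k/\eta+70U_k .$$

By (5.5), the steps contained in the strips satisfy $\sum\tau_k^4\le2000\Psi_{k_0}/\eta$. One strip is crossed and $|\tau_k|\le1$, so they also satisfy $\sum|\tau_k|\ge T_2-T_1-2$. Hölder's inequality, $(\sum|\tau_k|)^4\le(k_1-k_0)^3\sum\tau_k^4$, completes the proof. □

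### 5.2 Sharpness in $\varepsilon$ and $\kappa$

Fix an odd $C^\infty$ function $\xi$ such that $0\le\xi'\le1$, $\xi(a)=a$ for $|a|\le10$, and $\xi'(a)=0$ for $|a|\ge11$.

**Theorem 5.4.** *Let $0<\varepsilon\le1/10$ and $\varepsilon\le\kappa\le1/2$. There are a $2\kappa$-regular problem in four variables, one of them bounded, and a starting point, which satisfy PA$_1$–PA$_2$ with an absolute constant $L$ and have the following property. If an iterate $x_k$ of an $\eta$-classical sequence lies within distance one of an $\varepsilon$-KKT point, then*
$$k\ge\tfrac1{100}\,\eta^{1/3}\kappa^{-1/3}\varepsilon^{-5/3}.$$
*The problem has no $(\varepsilon,\kappa)$-infeasible stationary point.*

*Proof.* Use (5.1) with $\sigma=2\kappa$. Impose $|y|\le\bar y:=3\varepsilon/\sigma$, and let
$$f=-\xi(3\varepsilon t)-2y+\sigma y\,\xi(t),\qquad x_0=(0,\Gamma(0),\bar y).$$
Since $\bar y\le3/2$, we have $|f|\le22$, and the assumptions hold with an absolute $L$.

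The $(w,y)$ part of $J^Tr$ is $(u,\sigma^2y)$, and the bounds never obstruct a decrease of $|y|$. Hence $\chi(x,J^Tr)\ge\sigma v$. This proves the regularity and the last assertion.

If $|t|\le10/(3\varepsilon)$ and $|\sigma y|\le\varepsilon$, then $\partial_tf=-3\varepsilon+\sigma y\xi'(t)\le-2\varepsilon$. By (5.3), the iterate in the statement has $|t_k|\ge10/(3\varepsilon)-1\ge3/\varepsilon$.

For $x\in F$ with $|t|\le1$, we have $f(x)-f(x_0)=(\bar y-y)(2-\sigma t)\ge\bar y-y$. Consequently,
$$\Phi(x;\rho)-\Phi(x_0;\rho)\ge(\bar y-y)(1-\rho\sigma^2\bar y).$$
The first accepted step strictly decreases $\Phi$, so $\rho_0>1/(\sigma^2\bar y)=1/(6\kappa\varepsilon)$. It follows that
$$\Psi_0\le264\kappa\varepsilon+\tfrac92\varepsilon^2\le270\kappa\varepsilon .$$
Apply Lemma 5.3 with $k_0=0$, $T_1=11$ and $T_2=3/\varepsilon$, noting that $T_2-T_1-2\ge1/\varepsilon$. □

### 5.3 Equality constraints and a feasible start

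The preceding example uses a bound to force a large penalty at once. Without bounds, one might hope to cross the helix while $\rho$ is small and to increase $\rho$ afterwards. We prevent this by a row of wells of depth about $1/\rho$. An increase of $\rho$ can supply the energy to leave a well, so we use many wells and account for all the energy supplied.

Fix a $C^\infty$ function $\psi_0$, supported in $[2,10]$, such that $0\le\psi_0\le1$, $|\psi_0'|\le1$ and $\psi_0=1$ on $[4,8]$. For $\varepsilon\le1/10$, put
$$G=\Big\lfloor\frac1{10\varepsilon}\Big\rfloor,\qquad \psi(t)=\sum_{i=0}^{G-1}\psi_0(t-10i).$$
Then $\psi(t)=0$ for $t\le2$ and for $t\ge1/\varepsilon$. Use (5.1) with $\sigma=1$ and no bounds, and let
$$f=-\xi(3\varepsilon t)-\psi(t)\xi(y),\qquad x_0=(0,\Gamma(0),0). \tag{5.6}$$
Again $|f|\le22$, and PA$_1$–PA$_2$ hold with an absolute $L$. All singular values of $J$ lie in $[1,\sqrt2]$.

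Consider an $\eta$-classical sequence, and put $\nu=\eta/8$. Since $\Psi_0\le22$, (5.2) gives $v_k<7$. In particular $\xi(y)=y$ near every iterate. Define
$$Z_k^2=\rho_k^2\|u_k\|^2+(\rho_ky_k-\psi(t_k))^2 .$$
Then $Z_k\le\gamma_k$ and $Z_k\le8\rho_k$. Conditions C$_1$ and C$_3$ imply
$$\rho_k\,Ared_k\ge\eta Z_k\min\{\rho_k\|s_k\|,Z_k\}\ge\nu Z_k^2|\tau_k|. \tag{5.7}$$

**Lemma 5.5.** *Let $\theta=\nu/1440$, and let $\varepsilon$ be sufficiently small in terms of $\eta$. If $k_*$ is the first index with $|t_{k_*}|\ge1/\varepsilon$, then $\rho_{k_*}>\theta/\varepsilon$.*

*Proof.* Suppose that $\rho_{k_*}\le\theta/\varepsilon$. Up to index $k_*$, we have $f=-3\varepsilon t-\psi(t)y$. There are two cases.

i) Suppose that $t_{k_*}\ge1/\varepsilon$. Put $M_k=\max_{j\le k}t_j$. Define the energies before and after a step by
$$E_k=1+\rho_k\big(\Phi(x_k;\rho_k)+3\varepsilon M_k\big),\qquad E_k'=1+\rho_k\big(\Phi(x_{k+1};\rho_k)+3\varepsilon M_{k+1}\big).$$
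Completing the square gives
$$E_k=1-\tfrac12\psi(t_k)^2+\tfrac12Z_k^2+3\rho_k\varepsilon(M_k-t_k)\ge\tfrac12. \tag{5.8}$$
Likewise $E_k'\ge\frac12$. Also $E_0=1$. From (5.7),
$$\log\frac{E_k'}{E_k}\le\frac{E_k'-E_k}{E_k}\le-\frac{\nu Z_k^2|\tau_k|}{E_k}+6\theta(M_{k+1}-M_k). \tag{5.9}$$

With the point and $M$ fixed, the energy has the form $E=1+\rho A-\psi\rho y+\frac12\rho^2v^2$, where $A\ge0$. Hence
$$4E-\rho\frac{dE}{d\rho}\ge4-3\rho v+\rho^2v^2>0 .$$
It follows that $E_{k+1}\le(\rho_{k+1}/\rho_k)^4E_k'$.

Consider the list $E_0,E_0',E_1,E_1',\ldots,E_{k_*}$. Since $M_{k_*}\le2/\varepsilon$, the increases of the logarithm along this list sum to at most $4\log(1/\varepsilon)+12\theta/\varepsilon$. Its decreases therefore sum to at most
$$\log2+4\log(1/\varepsilon)+12\theta/\varepsilon. \tag{5.10}$$

We claim that each well accounts for a decrease of at least $\nu/3$. Let $j_i$ be the first index with $t_{j_i}\ge10i$. Then $\psi(t_{j_i})=0$, so $E_{j_i}\ge1$. For $0\le i<G$, consider the steps satisfying
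$$M_{k+1}>M_k,\qquad 10i+5<M_{k+1}\le10i+8 .$$
They occur between $j_i$ and $j_{i+1}$, and their increments $M_{k+1}-M_k$ sum to at least $2$. Each has $t_{k+1}=M_{k+1}$. Consequently $\psi(t_k)=1$, $M_k-t_k\le1$ and $\tau_k\ge M_{k+1}-M_k$. By (5.8),
$$E_k\le\tfrac58+\tfrac12Z_k^2 .$$

If one of these steps has $Z_k\le\frac12$, then $E_k\le\frac34$. The logarithm has then fallen by at least $\log(4/3)\ge\nu/3$ since index $j_i$.

Otherwise, each of these steps has $E_k\le3Z_k^2$. By (5.9), it lowers the logarithm by at least $\frac\nu6(M_{k+1}-M_k)$. This again gives a total decrease of at least $\nu/3$, and the claim follows.

The $G\ge1/(20\varepsilon)$ wells thus account for a decrease of at least $\nu/(60\varepsilon)$. Since $12\theta=\nu/120$, this contradicts (5.10) for small $\varepsilon$.

ii) Suppose that $t_{k_*}\le-1/\varepsilon$. Let $j<k_*$ be the last index with $t_j\ge0$. From $j$ to $k_*$, we have $\psi=0$, $Z=\rho v$ and
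$$\Phi=3\varepsilon(W-t),\qquad\text{where } W=\frac{\rho v^2}{6\varepsilon}.$$
Let $W_k'$ be the value of $W$ at $(x_{k+1},\rho_k)$. By (5.7),
$$W_k'-W_k\le\tau_k-2\nu W_k|\tau_k|\le(1+2\nu W_k)\tau_k .$$
Hence $1+2\nu W_k'\le(1+2\nu W_k)\exp(2\nu\tau_k)$. Moreover, $(1+2\nu W)/\rho$ does not increase with $\rho$. Thus
$$\frac{1+2\nu W_k}{\rho_k}\exp(-2\nu t_k)$$
is nonincreasing for $j\le k\le k_*$. It is at most $4/\varepsilon$ at $k=j$, and at least $\varepsilon\exp(2\nu/\varepsilon)$ at $k=k_*$. This is impossible for small $\varepsilon$. □

**Theorem 5.6.** *There is an absolute constant $c_0>0$ with the following property. Let $0<\eta\le1$, and let $\varepsilon$ be sufficiently small in terms of $\eta$. If an iterate $x_k$ of an $\eta$-classical sequence for problem (5.6) lies within distance one of an $\varepsilon$-KKT point, then*
$$k\ge c_0\,\eta^{2/3}\varepsilon^{-5/3}.$$

*Proof.* Since $|\psi'|\le1$, the argument in Theorem 5.4 shows that $|t_k|\ge3/\varepsilon$. Let $k_0$ be the first index with $|t_{k_0}|\ge2/\varepsilon$. We claim that
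$$\Psi_{k_0}\le88\varepsilon/\theta. \tag{5.11}$$

By Lemma 5.5, $\Psi_j\le44\varepsilon/\theta+v_j^2/2$ for $j\ge k_*$. If (5.11) fails, the monotonicity of $\Psi_j$ gives $v_j^2\ge\Psi_j$ for $k_*\le j\le k_0$.

Any step in this range that starts from $|t_j|\ge1/\varepsilon$ has $Z_j=\rho_jv_j$. By (5.2) and (5.7),
$$\Psi_{j+1}\le\Psi_j-\nu v_j^2|\tau_j|\le\Psi_j\exp(-\nu|\tau_j|).$$
For these steps, $\sum|\tau_j|\ge1/\varepsilon-1$. Hence $\Psi_{k_0}\le22\exp(\nu-\nu/\varepsilon)$, which contradicts the failure of (5.11) when $\varepsilon$ is small.

Now apply Lemma 5.3 with $T_1=2/\varepsilon+1$ and $T_2=3/\varepsilon$, recalling that $\theta=\eta/11520$. □

The theorem applies to the algorithm of [7], with exact Hessians and $\delta_{\max}\le1$, when the equalities in (5.6) are written as $\pm h\le0$. Its merit function is then $\Phi$, and its model has the form (2.1) with $H_k\succeq\nabla^2f_k$. Its Cauchy condition and ratio test give C$_3$.

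## 6 A Second-Order Correction

We now consider equality constraints without bounds. In addition to PA$_1$–PA$_2$, assume:

**PA$_3$.** For $x\in\Omega$, the matrix $J(x)$ has full row rank, and its pseudoinverse satisfies $\|J(x)^\dagger\|\le L$.

Problem (5.6) satisfies all three assumptions. We make two changes to Algorithm 3.1.

First, in Step 1, use $H_k=\nabla_x^2\ell(x_k,\mu_k)$ with $\mu_k=-(J_k^\dagger)^T\nabla f_k$.

Second, use the corrected point
$$\tilde x_k=x_k^+-J_k^\dagger\big(h(x_k^+)-h_k-J_ks_k\big)$$
in place of $x_k^+$ in $Ared_k$ and in Step 3a. The predicted reduction and Step 2 are unchanged. The set $\Omega$ is assumed to contain the corrected points.

Definition 5.1 already allows the first change. It is the correction that takes the algorithm outside the classical class.

**Theorem 6.1.** *Assume PA$_1$–PA$_3$, with equality constraints only and no bounds. For $\kappa=1/(2L)$ and $\varepsilon\le\kappa$, the modified algorithm finds an $\varepsilon$-KKT point in at most $K\varepsilon^{-3/2}$ evaluations. The same holds for any $\kappa\in[\varepsilon,1/(2L)]$.*

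*Proof.* By PA$_3$, the infeasibility test never succeeds. The run is therefore the same for all the stated values of $\kappa$, and we take $\kappa=1/(2L)$.

We have $\|\mu_k\|\le L^2$ and $\|H_k\|\le K$. The proofs of Lemmas 4.1, 4.2 and 4.5 are unchanged, so $\rho_k\le K/\varepsilon$. We show that Step 3c is not performed when $\delta^2\le\vartheta\varepsilon$, for a small $\vartheta>0$ depending only on $L$.

The correction $s'=-J^\dagger e$ satisfies $\|s'\|\le K\delta^2$ and $Js'=-e$. Hence
$$h(\tilde x)=b+e',\qquad \|e'\|\le K\delta^3 .$$
The vector $\nabla_x\ell(x,\mu)$ is orthogonal to the range of $J^T$, which contains $s'$. Taylor's theorem therefore gives
$$\ell(\tilde x,\mu)\le\ell(x,\mu)+\nabla_x\ell(x,\mu)^Ts+\tfrac12s^THs+K\delta^3 .$$
Subtracting $\mu^Th(\tilde x)$, we obtain
$$f(\tilde x)\le f+\nabla f^Ts+\tfrac12s^THs+K\delta^3 .$$

By (4.3), $\rho b^Te'\le\rho v\|e'\|+\frac14Pred+4\rho\|e'\|^2$. Lemma 4.1 now yields
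$$Pred-Ared\le\tfrac14Pred+K\rho\omega\delta^3+K\rho\delta^6\le\tfrac14Pred+K\vartheta\,\omega\delta .$$
For small $\vartheta$, a noncritical step is accepted. Also $\rho\delta^2\le1$, so a critical iteration with $v>\varepsilon/2$ leads to Step 3b.

It remains to consider a critical iteration with $v\le\varepsilon/2$. Since
$$\mu^+-\mu=(J^\dagger)^T(\nabla f+J^T\mu^+),$$
inequality (4.4) gives $\|\mu^+-\mu\|\le K(\varepsilon+\delta)$. Expanding $\nabla_x\ell(\cdot,\mu)$ as in Lemma 4.3, we find
$$\|\nabla_x\ell(x^+,\mu^+)\|\le\tfrac34\varepsilon+K\delta^2+L\delta\|\mu^+-\mu\|\le\tfrac34\varepsilon+K(\delta^2+\varepsilon\delta).$$
By (4.2) and (4.4),
$$\|h(x^+)\|\le\tfrac12\varepsilon+\varepsilon\sqrt{\delta/2}+\tfrac12L\delta^2 .$$
Both right-hand sides are at most $\varepsilon$ for small $\vartheta$, so the algorithm stops.

Thus every radius is at least $\sqrt\varepsilon/K$, and the penalty takes at most $K$ values. The counting in Theorem 4.6 gives at most
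$$K\varepsilon^{-1/2}\big(\varepsilon^{-1}+\log(2/\varepsilon)\big)\le K\varepsilon^{-3/2}$$
iterations. Each uses at most two evaluations. □

## 7 Concluding Remarks

Under PA$_1$–PA$_2$, the best worst-case evaluation count of a classical quadratic-penalty trust-region algorithm has order $\kappa^{-1/3}\varepsilon^{-5/3}$, for small $\varepsilon$ and $\varepsilon\log(2/\varepsilon)\le\kappa\le1/2$. On equality constrained problems with a uniformly full-rank Jacobian, no radius rule or nondecreasing penalty schedule within this class lowers the exponent $5/3$. A second-order correction with least-squares multipliers lowers it to $3/2$.

The following questions remain open.

- At $\kappa=\varepsilon$, our bounds are $O(\varepsilon^{-2}\log(1/\varepsilon))$ and $\Omega(\varepsilon^{-2})$. We do not know whether the logarithm is necessary.
- The lower bounds do not cover decreasing penalty parameters, nonmonotone acceptance, or line searches that violate C$_3$.
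- With inequalities or bounds, (3.2) is a nonconvex piecewise quadratic problem, and its solutions may touch the bounds. It would be useful to obtain Theorem 4.6 with a bounded number of linear systems per iteration and with the strictly interior iterates of [7].
- Theorem 6.1 uses full row rank. Its extension to degenerate constraints is open.
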